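# Two Criteria for the Column Sufficiency of Nonlinear Mappings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Guu showed that a matrix is column sufficient if all its principal pivotal transforms are column sufficient of order 2. We prove that this criterion holds for every continuous mapping on a rectangle, the transforms being read as relations, and that it need only be checked locally. The same method shows that a differentiable mapping on a rectangle is column sufficient if all its Jacobian matrices are. For a continuous column sufficient mapping, any two solutions of the complementarity problem are joined by a coordinatewise monotone path of solutions.

## 1. INTRODUCTION

Let $\Omega\subseteq\mathbb R^n$ be a *rectangle*, that is, a product of intervals, and let $F:\Omega\to\mathbb R^n$. The *products* of a pair $x,x'\in\Omega$ are the numbers

$$
\pi_i(x,x')=(x_i-x_i')\bigl(F_i(x)-F_i(x')\bigr),\qquad i=1,\dots,n .
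$$

We call $F$ *column sufficient* if, for all $x,x'\in\Omega$,

$$
\pi_i(x,x')\le 0,\quad i=1,\dots,n\qquad\Longrightarrow\qquad \pi_i(x,x')=0,\quad i=1,\dots,n .
$$

For $F(x)=Mx$ on $\mathbb R^n$, this is the definition of a column sufficient matrix given by Cottle, Pang, and Venkateswaran [4]. They proved that these are exactly the matrices whose linear complementarity problems all have convex solution sets.

Cottle and Guu [3] found that, although the definition involves $n$ products, it can be verified two products at a time: $M$ is column sufficient if and only if every $2\times2$ principal submatrix of every principal pivotal transform of $M$ is. Their proof uses Schur's determinantal formula and pivots of order 1 or 2. We ask whether the phenomenon depends on linearity. A continuous mapping has no determinants and may admit no pivots, but the statement still makes sense. *If the implication above fails, must it fail for a pair having at most two nonzero products?*

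A related question concerns derivatives. On an open rectangle, a differentiable mapping whose Jacobian matrices are in $\mathbf P$ is a $P$-function, by the work of Gale and Nikaido [8]. Moré and Rheinboldt [13] proved the corresponding result for $\mathbf P_0$, and nonsmooth versions appear in [15]. The column sufficient matrices lie between these two classes, but we have found no such theorem for them. The usual passage from $F+\varepsilon I$ to $F$ does not give one, because column sufficiency is not preserved in the limit. Nor does it help that a sufficient matrix belongs to one of the classes $\mathbf P_*(\kappa)$ of [12] (see [16], and also [10, 5]). A polynomial mapping with sufficient Jacobian matrices need not be a $P_*(\kappa)$-mapping in the sense of [17], even locally (Example 1).

The purpose of this note is to answer both questions affirmatively (Theorems 1 and 2). Both answers come from an intermediate value property of a smallest counterexample. We also prove a partial converse of the Jacobian criterion (Theorem 3) and a nonlinear substitute for the convexity theorem of [4] (Theorem 4). Row sufficiency, which is defined by transposition, is not considered.

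## 2. BASIC PROPERTIES

Inequalities between vectors are componentwise, and $a<b$ means $a_i<b_i$ for every $i$. A *box* is a compact rectangle $[a,b]$, and $e_i$ is the $i$th unit vector.

A pair $x,x'$ is *violating* if its products are nonpositive and not all zero. Its *order* is the number of nonzero products, and its *support* is $\{i:x_i\ne x_i'\}$. Following [13], $F$ is a *$P_0$-function* (*$P$-function*) if every pair of distinct points has a nonnegative (positive) product at some index in its support.

We use the following facts.

**(A1)** Renumbering the coordinates permutes the products. Replacing $F(x)$ by $DF(Dx)$, where $D$ is diagonal with diagonal entries $\pm1$, leaves the products of corresponding pairs unchanged.

**(A2)** A *section* of $F$ is obtained by fixing some variables and deleting the components of $F$ with the same indices. A violating pair of a section is a violating pair of $F$ of the same order.

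**(A3)** A column sufficient mapping is a $P_0$-function. A matrix $M$ belongs to $\mathbf P_0$ if and only if $x\mapsto Mx$ is a $P_0$-function (Fiedler and Pták [7]).

**(A4)** For $\alpha\subseteq\{1,\dots,n\}$, let $(\xi^\alpha(x),\eta^\alpha(x))$ be obtained from $(x,F(x))$ by exchanging $x_i$ and $F_i(x)$ for all $i\in\alpha$. The *principal pivotal transform* $\wp_\alpha(F)$ is the relation

$$
\{(\xi^\alpha(x),\eta^\alpha(x)):x\in\Omega\}.
$$

The exchange preserves all products. If $F(x)=Mx$ on $\mathbb R^n$ and $M_{\alpha\alpha}$ is nonsingular, this relation is the graph of the usual transform $\wp_\alpha(M)$. In general it is not the graph of a mapping, and we admit every $\alpha$.

**(A5)** For a closed rectangle $K\subseteq\Omega$ and $q\in\mathbb R^n$, let $S(K,q)$ be the set of $x\in K$ such that

$$
(y_i-x_i)\bigl(F_i(x)-q_i\bigr)\ge0\qquad\text{for all }y\in K\text{ and all }i. \tag{1}
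$$

For $K=\mathbb R^n_+$, this is the solution set of the complementarity problem for $F-q$. If $x\in S(K,q)$ and $x_i$ is interior to the $i$th side of $K$, then $F_i(x)=q_i$. Any two points $x,x'\in S(K,q)$ have nonpositive products, since

$$
-\pi_i(x,x')=(x_i'-x_i)\bigl(F_i(x)-q_i\bigr)+(x_i-x_i')\bigl(F_i(x')-q_i\bigr). \tag{2}
$$

If $c\le d$ and $F(d)\le q\le F(c)$, then $c$ and $d$ both belong to $S([c,d],q)$.

The next lemma is known (see Facchinei [6] and Gowda and Sznajder [9]). We include a short proof.

**Lemma 1.** *If $F$ is a continuous $P_0$-function on a box $B$, then $S=S(B,q)$ is nonempty, compact, and connected.*

**Proof.** The points of $S$ are the fixed points of the map that sends $x$ to the projection of $x-F(x)+q$ onto $B$. Thus $S$ is compact, and it is nonempty by Brouwer's theorem.

For $\varepsilon>0$ and $c\in B$, the mapping $F(x)+\varepsilon(x-c)$ is a $P$-function. By (2), its problem (1) on $B$ has exactly one solution $x_\varepsilon(c)$. The map $x_\varepsilon:B\to B$ has a closed graph, so it is continuous, and it fixes each point of $S$. Hence $x_\varepsilon(B)$ is a connected set containing $S$.

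Suppose $S$ were covered by disjoint open sets $U$ and $V$, both meeting $S$. Then each $x_\varepsilon(B)$ would contain a point outside $U\cup V$. A cluster point of these points as $\varepsilon\to0$ would lie in $S\setminus(U\cup V)$, which is impossible. ∎

## 3. A GENERALIZATION OF THE COTTLE–GUU THEOREM

The theorem in [3] extends a result of Parsons [14] on $\mathbf P$-matrices. To state its nonlinear form, we adapt the terminology of [3].

**Definition.** The transform $\wp_\alpha(F)$ is *column sufficient of order $r$* if there is no violating pair $x,x'$ for which $\xi^\alpha(x)$ and $\xi^\alpha(x')$ differ in at most $r$ components.

All transforms of $F$ have this property if and only if $F$ has no violating pair of order at most $r$. Indeed, a nonzero product can occur only where $\xi^\alpha(x)$ and $\xi^\alpha(x')$ differ. Conversely, for $\alpha=\{i:F_i(x)=F_i(x')\}$, these vectors differ exactly where the products are nonzero.

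We first put a violation into a normal form.

**Lemma 2.** *Suppose $F$ is not column sufficient. After passing to a section and applying* (A1)*, we may assume that there is a box $B=[a,b]$ with $a<b$ such that*

$$
\text{the two points of any violating pair in }B\text{ differ in every coordinate}, \tag{3}
$$

*and such that one of the following holds:*

*Case I: $F$ is a $P_0$-function on $B$, $F(b)\le F(a)$, and $F_1(b)<F_1(a)$.*

*Case II: $F(b)<F(a)$.*

**Proof.** Choose a violating pair whose support is as small as possible, and fix the variables outside that support. In the resulting section, (3) holds on the box spanned by the pair. If $F$ is a $P_0$-function on this box, changing signs and renumbering gives Case I.

Otherwise the box contains two distinct points whose products are negative throughout their support. By (3), this support is the whole index set. Pass to the box spanned by these two points and change signs. This gives Case II. ∎

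The main step is that $F$ takes intermediate values at intermediate points.

**Lemma 3.** *Let $F$ be continuous, let $B$ be as in Lemma 2, and let $c<d$ be points of $B$.*

(i) *In Case I, suppose that*

$$
F(d)\le q\le F(c),\qquad F_1(d)<q_1<F_1(c),\qquad c_1<t<d_1 .
$$

*Then there is a point $z$ with $c<z<d$, $F(z)=q$, and $z_1=t$.*

(ii) *In Case II, suppose that $F(d)<q<F(c)$. Then there is a point $z$ with $c<z<d$ and $F(z)=q$.*

**Proof.** (i) The set $S([c,d],q)$ contains $c$ and $d$, and it is connected by Lemma 1. It therefore contains a point $z$ with $z_1=t$. By (A5), $F_1(z)=q_1$. The pairs $c,z$ and $z,d$ have nonpositive products by (2), and in both pairs the first product is negative. Hence (3) gives $c<z<d$, and then (A5) gives $F(z)=q$.

(ii) Let $T$ be the set of $x\in[c,d]$ that satisfy (1), with $K=[c,d]$, for $i=2,\dots,n$. It is compact and contains $c$ and $d$. By (3), each section obtained by fixing $x_1$ is column sufficient on $B$. By (A3) and Lemma 1, the set $\{x\in T:x_1=t\}$ is therefore nonempty and connected for every $t\in[c_1,d_1]$. (For $n=1$ it is a single point.) A compact set that projects onto an interval with connected fibers is connected, so $T$ is connected.

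It follows that some $z\in T$ has $F_1(z)=q_1$. Then $z\in S([c,d],q)$ and $z\ne c,d$. Whenever $z_i>c_i$, (1) gives $F_i(z)\le q_i<F_i(c)$. Thus $c,z$ is a violating pair, and likewise so is $z,d$. Again (3) gives $c<z<d$, and hence $F(z)=q$. ∎

**Theorem 1.** *Let $F$ be continuous on a rectangle $\Omega$. The following statements are equivalent:*

(i) *$F$ is column sufficient;*

(ii) *every principal pivotal transform of $F$ is column sufficient of order 2;*

(iii) *every point of $\Omega$ has a neighborhood that contains no violating pair of order at most 2.*

*If $F$ is a $P_0$-function, the number 2 may be replaced by 1 in* (ii) *and* (iii).

**Proof.** It is clear that (i) implies (ii) and that (ii) implies (iii). Suppose (i) fails, and apply Lemma 2. We shall find a point of $B$ with violating pairs of order at most 2 in each of its neighborhoods.

*Case I.* For each $s\in(0,1)$, Lemma 3(i) gives a point $z^s\in B$ with

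$$
z^s_1=a_1+s(b_1-a_1),\qquad F(z^s)=F(a)+s\bigl(F_1(b)-F_1(a)\bigr)e_1 .
$$

Any two of these points form a violating pair of order 1. They make up an infinite subset of $B$, which has an accumulation point. Thus (iii) fails. Since Case II cannot arise for a $P_0$-function, this also proves the last assertion of the theorem.

*Case II.* Call a pair $c,d\in B$ *reversed* if $c<d$ and $F(d)<F(c)$. By Lemma 3(ii), every reversed pair splits into two reversed pairs $c,z$ and $z,d$. One of these has at most half the $\ell_1$-length of $c,d$. Starting from $a,b$, we obtain nested boxes, spanned by reversed pairs, that shrink to a point of $B$. It is therefore enough to find a violating pair of order at most 2 in the box spanned by any reversed pair.

We need a small extension of Lemma 3(ii). If $c,d$ is reversed, then

$$
F(d)<q\le F(c)\quad\Longrightarrow\quad F(z)=q\ \text{ for some } z \text{ with } c\le z<d. \tag{4}
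$$

Indeed, approximating $q$ from below gives a point $z\in[c,d]$ with $F(z)=q$. The pair $z,d$ is violating, so $z<d$ by (3).

Now choose $0<\delta<\min_i\bigl(F_i(c)-F_i(d)\bigr)$. By (4), there is a point $z$ with

$$
c\le z<d,\qquad F(z)=F(c)-\delta e_1 .
$$

Since $z\ne c$, we have $z_k>c_k$ for some $k$. If $k=1$, then $c,z$ is a violating pair of order 1. Otherwise, apply (4) to the reversed pair $z,d$ to obtain $z'$ with

$$
z\le z'<d,\qquad F(z')=F(c)-\delta e_1-\delta e_k .
$$

Then $\pi_k(c,z')<0$ and $\pi_1(c,z')\le0$, and all other products of $c,z'$ vanish. Thus (iii) fails. ∎

In particular, column sufficiency of a continuous mapping on a rectangle is a local property. The number 2 cannot be lowered in general: the mapping $F(x)=(x_2,x_1)$ is not column sufficient, but its two products are always equal.

**Remark.** The proof also gives a nonlinear form of Parsons's theorem. A continuous mapping on a rectangle is a $P$-function if and only if every pair of distinct points with at most one nonzero product has a positive product. For if $F$ is not a $P$-function, then either some pair of distinct points has only zero products, or Lemma 2 applies. In Case I use two of the points $z^s$, and in Case II use the pair $c,z$.

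## 4. A TEST FOR COLUMN SUFFICIENCY VIA THE JACOBIAN

Repeated use of Lemma 3 produces a curve along which $F$ is affine. We do not need this curve to be continuous, because its monotonicity already makes it differentiable almost everywhere.

**Lemma 4.** *Under the hypotheses of Lemma 3, suppose that $F(d)\le F(c)$ and $F_1(d)<F_1(c)$ in Case I, and that $F(d)<F(c)$ in Case II. Then there is a componentwise nondecreasing map $z:[0,1]\to[c,d]$ such that*

$$
F(z(s))=(1-s)F(c)+sF(d),\qquad 0\le s\le1. \tag{5}
$$

*In Case I it can be chosen so that also $z_1(s)=(1-s)c_1+sd_1$.*

**Proof.** Put $z(0)=c$ and $z(1)=d$. Obtain $z(\tfrac12)$ from Lemma 3 with $q=\tfrac12(F(c)+F(d))$ and, in Case I, with $t=\tfrac12(c_1+d_1)$. The pairs $c,z(\tfrac12)$ and $z(\tfrac12),d$ again satisfy the hypotheses. Continuing in this way defines $z$ on the dyadic rationals, where it is increasing and satisfies the required identities. At any other $s$, define $z(s)$ as the limit from the right along dyadic rationals. The identities persist because $F$ is continuous. ∎

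In the next theorem, $F$ is defined on an open set containing $\Omega$ and is either differentiable or locally Lipschitz. In the first case put $\partial F(x)=\{F'(x)\}$. In the second, let $\partial F(x)$ be Clarke's generalized Jacobian. Both cases have the following property.

**(D)** If $h_k\downarrow0$ and $(x^k-x)/h_k\to v$, then some subsequence of $(F(x^k)-F(x))/h_k$ converges to $Jv$ for some $J\in\partial F(x)$.

For Lipschitz mappings, (D) follows from the mean value theorem for $\partial F$ and the upper semicontinuity of $\partial F$ [2, Propositions 2.6.5 and 2.6.2].

In both cases, moreover, $\|F(y)-F(x)\|/\|y-x\|$ stays bounded as $y\to x$, for each $x$. The domain of a mapping with this property is a countable union of sets on which the mapping is Lipschitz. Such a mapping therefore takes sets of zero $m$-dimensional Hausdorff measure to sets of the same kind.

**Theorem 2.** *Let $F$ be differentiable or locally Lipschitz on an open set containing the rectangle $\Omega$. If every matrix in $\partial F(x)$ is column sufficient for every $x\in\Omega$, then $F$ is column sufficient on $\Omega$.*

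*The conclusion remains true if this hypothesis fails on a set $E\subseteq\Omega$ of zero two-dimensional Hausdorff measure, provided that $\partial F(x)\subseteq\mathbf P_0$ for all $x\in E$.*

**Proof.** We prove the second statement, which contains the first. By (A3), $\partial F(x)\subseteq\mathbf P_0$ throughout $\Omega$. Suppose $F$ is not column sufficient, and apply Lemma 2. The operations in (A1) preserve the hypotheses. We regard the box $B$ of the section as a subset of $\Omega$.

Let $z$ be any curve furnished by Lemma 4. By Lebesgue's theorem on monotone functions, $v=z'(s)$ exists for almost every $s\in(0,1)$. It satisfies $v\ge0$ and vanishes in the coordinates fixed by the section. By (5) and (D), there is a matrix $J\in\partial F(z(s))$ with

$$
(Jv)_i=F_i(d)-F_i(c)\qquad\text{for every index } i \text{ of the section}. \tag{6}
$$

*Case II.* Take $c=a$ and $d=b$. The right sides of (6) are negative. Hence $v\neq0$, and $v_i(Jv)_i<0$ whenever $v_i\ne0$. By (A3), this contradicts $J\in\mathbf P_0$.

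*Case I.* Here $v_1=d_1-c_1>0$. By (6), we have $v_i(Jv)_i\le0$ for all $i$, with strict inequality for $i=1$. So $J$ is not column sufficient. Consequently, for every admissible choice of $c$ and $d$,

$$
z(s)\in E\qquad\text{for almost every } s. \tag{7}
$$

The image $N$ of $E$ under $x\mapsto(x_1,F_1(x))$ has planar measure zero. By Fubini's theorem, there is a line of slope $-1$ that meets the open rectangle

$$
R=(a_1,b_1)\times\bigl(F_1(b),F_1(a)\bigr)
$$

and intersects $N$ in a set of linear measure zero. Take points $(t,y)$ and $(t',y')$ of $R$ on this line, with $t<t'$.

Lemma 3(i), applied to $a,b$, gives a point $c<b$ with $c_1=t$, $F_1(c)=y$, and $F_i(c)=F_i(a)$ for the other indices of the section. Applied to $c,b$, it gives a point $d>c$ with $d_1=t'$, $F_1(d)=y'$, and the same remaining components.

For this pair, $(z_1(s),F_1(z(s)))$ traverses the segment from $(t,y)$ to $(t',y')$ at constant speed. By (7), almost every point of the segment lies in $N$. This contradicts the choice of the line. ∎

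The following examples show that no uniform bound underlies Theorem 2, that its exceptional set cannot be allowed positive area, and that its converse is false.

**Example 1.** The Jacobian matrix of $F(x)=(x_1+x_2^2,\ x_2^5)$ is a $\mathbf P$-matrix if $x_2\ne0$ and equals $\operatorname{diag}(1,0)$ if $x_2=0$. It is thus both row and column sufficient everywhere. The points $0$ and $(-s^2/2,\,s)$ have products $-s^4/4$ and $s^6$.

For a $P_*(\kappa)$-mapping, the sum of the negative products is at most $1+4\kappa$ times the sum of the positive ones in absolute value. Hence $F$ is not such a mapping near the origin, for any $\kappa$.

**Example 2.** On $(-1,1)^3$, let

$$
F(x)=\bigl(x_1-x_2,\ \ 2x_2x_3^4,\ \ 4(2+x_2^2)x_3^3\bigr).
$$

The Jacobian matrix is block triangular, with diagonal blocks $1$ and

$$
\begin{pmatrix}2x_3^4&8x_2x_3^3\\ 8x_2x_3^3&12(2+x_2^2)x_3^2\end{pmatrix}.
$$

The second block has determinant $(48-40x_2^2)x_3^6$. Thus $F'(x)\in\mathbf P_0$ everywhere, and $F'(x)\in\mathbf P$ outside the square $x_3=0$, which has finite area. Nevertheless, $0$ and $(\tfrac14,\tfrac12,0)$ form a violating pair.

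**Example 3.** The mapping $F(x)=(x_1^3,\ x_1+x_2)$ is a $P$-function. When $x_1=0$, its Jacobian matrix is not column sufficient, as the vector $(2,-1)$ shows.

The theorem of Cottle and Guu does yield a partial converse.

**Theorem 3.** *If $F$ is continuously differentiable and column sufficient on an open rectangle $\Omega$, then $F'(x)$ is column sufficient for all $x$ in a dense open subset of $\Omega$.*

**Proof.** Remove from $\Omega$ the boundaries of the zero sets of all minors of $F'$. What remains is open and dense. Let $x$ be a remaining point, and put $M=F'(x)$. Every minor of $F'$ that vanishes at $x$ vanishes near $x$.

First, $M\in\mathbf P_0$. Otherwise (A3) gives $v\ne0$ with $v_i(Mv)_i<0$ whenever $v_i\neq0$. The pair $x,\,x+\varepsilon v$ is then violating for small $\varepsilon>0$. This settles the case $n=1$.

Suppose now that $n\ge2$ and $M$ is not column sufficient. By [3, Theorem 2 and Lemma 1], a $\mathbf P_0$-matrix that is not column sufficient has a principal pivotal transform $\bar M=\wp_\alpha(M)$, with $M_{\alpha\alpha}$ nonsingular, such that

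$$
\bar m_{kk}=\bar m_{ki}=0\ne\bar m_{ik}\qquad\text{for some } i\ne k .
$$

Up to sign, each entry of $\bar M$ is a minor of $M$ divided by $\det M_{\alpha\alpha}$. Hence the same relations hold for $\wp_\alpha(F')$ near $x$.

By the inverse function theorem, $\xi^\alpha$ maps a small neighborhood of $x$ diffeomorphically onto an open rectangle. On this rectangle, $G=\eta^\alpha\circ(\xi^\alpha)^{-1}$ has Jacobian matrix $\wp_\alpha(F')$, and it is column sufficient by (A4).

Fix all variables of $G$ except the $i$th and the $k$th. Then $G_k$ is constant, while $G_i$ can be strictly decreased by changing the $k$th variable. After this change, increase the $i$th variable slightly. The initial and final points form a violating pair of $G$, a contradiction. ∎

## 5. THE SHAPE OF THE SOLUTION SET

The convexity theorem of [4] does not carry over literally. For example, let $F_1(x)=F_2(x)=x_1+e^{x_2}$. All Jacobian matrices of $F$ are sufficient. For $q=(2,2)$, however, $S(\mathbb R^2_+,q)$ is the curved arc $x_1+e^{x_2}=2$, $x\ge0$.

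For general continuous $P_0$-functions, the solution set is known to be connected under a boundedness assumption [6, 9]. Column sufficiency gives a stronger conclusion without that assumption. The last step of the proof is the classical midpoint construction of Menger; compare Brown [1].

**Theorem 4.** *Let $F$ be continuous and column sufficient on a closed rectangle $K$, and let $x,x'\in S=S(K,q)$. Then:*

(i) *for each $i$, either $x_i=x_i'$ or $F_i(x)=F_i(x')=q_i$;*

(ii) *there is a path $\gamma:[0,1]\to S$ from $x$ to $x'$, monotone in each coordinate, such that*

$$
\|\gamma(s)-\gamma(s')\|_1=|s-s'|\,\|x-x'\|_1\qquad\text{for all } s,s'\in[0,1].
$$

**Proof.** The products of $x,x'$ are nonpositive, so they vanish. Both nonnegative terms on the right of (2) are therefore zero, which proves (i).

Let $B_0$ be the box spanned by $x$ and $x'$. For $\delta>0$, let $B_\delta$ be the box of points of $K$ within $\ell_\infty$-distance $\delta$ of $B_0$. We claim that

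$$
S(B_\delta,q)=S\cap B_\delta .
$$

The inclusion $\supseteq$ is clear. Let $w\in S(B_\delta,q)$, and apply (i) on $B_\delta$ to $w$ and $x$. For each $i$, either $F_i(w)=q_i$ or $w_i=x_i$. In the latter event, the $i$th side of $B_\delta$ contains a neighborhood of $w_i$ in the $i$th side of $K$. In either event, the $i$th condition in (1) extends from $B_\delta$ to $K$. This proves the claim.

By Lemma 1, the sets $S\cap B_\delta$ are compact and connected. They decrease to $S\cap B_0$, which is therefore connected. Hence $S\cap B_0$ contains a point $m$ with $\|m-x\|_1=\frac12\|x'-x\|_1$. Since $m\in B_0$, also $\|x'-m\|_1=\frac12\|x'-x\|_1$.

Put $\gamma(0)=x$, $\gamma(\frac12)=m$, and $\gamma(1)=x'$, and repeat the construction with the pairs $x,m$ and $m,x'$. This defines $\gamma$ on the dyadic rationals, with the stated properties. Extend it to $[0,1]$ by continuity. ∎

Combining the last two sections gives a nonlinear version of Ingleton's uniqueness theorem [11]. Recall that $M$ is *column adequate* if $v_i(Mv)_i\le0$ for all $i$ implies $Mv=0$.

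**Corollary.** *Let $F$ be differentiable on an open set containing the rectangle $\Omega$, and let $F'(x)$ be column adequate for every $x\in\Omega$. Then $F(x)=F(x')$ whenever $x,x'\in\Omega$ have nonpositive products. In particular, $F$ is constant on each set $S(K,q)$ with $K\subseteq\Omega$.*

**Proof.** By Theorem 2, $F$ is column sufficient, so the products of $x,x'$ vanish. Both points then belong to $S(B_0,F(x))$, where $B_0$ is the box they span. Join them by a path $\gamma$ as in Theorem 4.

If $x_i=x_i'$, then $\gamma_i$ is constant. If $x_i\ne x_i'$, then $\gamma_i(s)$ always differs from at least one of them, and Theorem 4(i) shows that $F_i\circ\gamma$ is constant. Thus, for almost every $s$, the vector $v=\gamma'(s)$ satisfies $v_i\bigl(F'(\gamma(s))v\bigr)_i=0$ for all $i$. By column adequacy, $(F\circ\gamma)'(s)=0$ almost everywhere.

Each component of $F\circ\gamma$ is continuous and takes null sets to null sets, by the observation preceding Theorem 2. Its range is therefore an interval of measure zero, so it is constant. ∎

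**Remark.** Theorems 2 and 4, together with [3, Theorem 2], reduce a global property of a nonlinear problem to pointwise conditions on $2\times2$ matrices. Let $n\ge2$, and let $F$ be differentiable on an open set containing $\mathbb R^n_+$. Suppose that, for every $x\ge0$, every principal pivotal transform of $F'(x)$ is column sufficient of order 2. Then, for every $q$, any two solutions of the complementarity problem for $F-q$ are joined by a coordinatewise monotone path of solutions.
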